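\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\def\e{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\D{\mathcal D}
\def\M{\mathcal M}
\def\cL{\mathcal L}
\def\cC{\mathcal C}
\def\Prob{\mathrm{Prob}}
\def\ssum{\sideset{}{^*}\sum}
\def\pf#1{\medskip\noindent{\it Proof#1.}\ }

\begin{document}
\title{A sharp tail condition in the central limit theorem\\
for the overlap of the smoothed Gardner model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the smoothed Gardner model of Shcherbina and Tirozzi with i.i.d.\
pattern components $\xi$ of mean zero and variance one. For load $\alpha<2$,
positive margin and sufficiently small smoothing, we prove that the overlap
obeys the central limit theorem about its replica symmetric value if and only
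if $t^3\,\Prob\{|\xi|>t\}\to0$. For all parameters we find the leading
correction to that value when $E\xi^4=\infty$, and we show that a finite moment
of order greater than two gives Gaussian fluctuations about the mean.
\end{abstract}

\section{Introduction and Main Results}

Gardner \cite{G} asked what part of the sphere $(J,J)=N$ in $\mathbb R^N$
satisfies the inequalities
$$
S_\mu\equiv N^{-1/2}(\xi^{(\mu)},J)\ge k,\qquad \mu=1,\dots,p,
$$
defined by $p$ random patterns, and answered the question by the replica method.
Shcherbina and Tirozzi \cite{ST1} proved her formula for positive $k$. Their
proof goes through the Gibbs measure on $\mathbb R^N$ with the Hamiltonian
\begin{equation}\label{H}
\mathcal H(J)=-\sum_{\mu=1}^p g(S_\mu)+h({\bf h},J)+\frac z2(J,J),\qquad
g(t)=\log\mathrm H\Big(\frac{k-t}{\sqrt\e}\Big).
\end{equation}
Here $\mathrm H(t)=(2\pi)^{-1/2}\int_t^\infty e^{-u^2/2}du$, the vector ${\bf h}$
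is standard Gaussian and independent of the patterns, $\e,z>0$ and $h\ge0$.
Throughout, $p=\lfloor\alpha N\rfloor$ with $\alpha>0$. The components
$\xi^{(\mu)}_i$ are independent copies of a variable $\xi$ whose law does not
depend on $N$ and satisfies
\begin{equation}\label{xi}
E\xi=0,\qquad E\xi^2=1.
\end{equation}

We write $\la\dots\ra$ for the Gibbs average over independent replicas
$J^1,J^2,\dots$, and $\nu(\dots)=E\la\dots\ra$. The order parameters are
$$
R_{lm}=N^{-1}(J^l,J^m),\qquad q_N=\nu(R_{12}),\qquad s_N=\nu(R_{11}-R_{12}).
$$
Let $A=-(\log\mathrm H)'$, let $u$ be a standard Gaussian variable, and put
$$
X=\frac{k+u\sqrt q}{\sqrt{s+\e}},\qquad
K(q,s)=\frac{EA'(X)}{s+\e},\qquad D(q,s)=\frac{EA^2(X)}{s+\e}.
$$
The replica symmetric equations can then be written as
\begin{equation}\label{RS}
\M(q,s)\equiv\Big(\frac1s-\alpha K(q,s),\ \frac q{s^2}-\alpha D(q,s)\Big)=(z,h^2).
\end{equation}
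The next statement fixes the solution that we use.

\begin{proposition}\label{p:lim}
Under (\ref{xi}), $(q_N,s_N)$ converges to a point $(q,s)\in(0,\infty)^2$ which
does not depend on the law of $\xi$. This point solves (\ref{RS}), and the
Jacobian matrix there satisfies $\det\M'(q,s)>0$.
\end{proposition}

Put $\dot q=\sqrt N(\la R_{12}\ra-q)$. The fluctuations for Gaussian patterns
were found in \cite[Theorem 2 and Lemma 2]{ST2}.

\begin{theorem}[Shcherbina and Tirozzi]\label{t:ST}
Let $\xi$ be Gaussian, $\alpha<2$, $k>0$, $\e\le\e^*(\alpha,k)$ and
$z\le\e^{-1/3}$. Then the family $\{\sqrt N(R_{lm}-q_N)\}_{l<m\le n}$, for each
$n$, and the variable $\dot q$ have centered Gaussian limits. Moreover,
$q_N-q=O(N^{-1+\delta})$ for every $\delta>0$.
\end{theorem}

In \cite{ST2} the Gaussian law is adopted for technical convenience, and it is
remarked that four moments suffice for Gardner's formula itself. We determine
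how far the assumption can be relaxed in the limit theorem for $\dot q$. The
answer is governed by
$$
\eta_N=E\min(\xi^2,\ \xi^4/N).
$$
Note that $\eta_N\to0$ and that $N\eta_N$ increases to $E\xi^4$. Our main result
is the following.

\begin{theorem}\label{t:main}
Let $\alpha<2$, $k>0$, $z>0$ and $h\ge0$. There is $\e_1=\e_1(\alpha,k,z,h)>0$
such that the following holds for $\e\le\e_1$ and every law satisfying (\ref{xi}).

(i) The variable $\dot q$ converges in distribution to a centered Gaussian
variable if and only if
\begin{equation}\label{tail}
\lim_{t\to\infty}t^3\,\Prob\{|\xi|>t\}=0.
\end{equation}
The limit is then the same as for Gaussian patterns.

(ii) If $E\xi^4<\infty$, then $q_N-q=O(1/N)$. If $E\xi^4=\infty$, then
$c\,\eta_N\le q_N-q\le C\eta_N$ for large $N$, with $c>0$. In particular
$N(q_N-q)\to\infty$ in this case.

(iii) If $t^\gamma\Prob\{|\xi|>t\}\to c_*\in(0,\infty)$ with $2<\gamma<4$, then
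$$
N^{\gamma/2-1}(q_N-q)\to c_*I_\gamma,\qquad
I_\gamma=\int_0^\infty\Psi_1'(t)\,t^{-\gamma}dt>0,
$$
where $\Psi_1$ is given by (\ref{Psi}). For $\gamma=3$ the limit of $\dot q$ is
Gaussian with mean $c_*I_3$. For $\gamma<3$, $\dot q\to+\infty$ in probability.
\end{theorem}

For example, the normalized Student density $2\pi^{-1}(1+t^2)^{-2}$ has all
moments of order less than three, and it gives $\dot q$ the limiting mean
$4I_3/(3\pi)>0$.

Theorem \ref{t:main} rests on two results which hold for all values of
$\alpha,k,\e,z,h$. The first shows that, given slightly more than two moments,
only the centering can fail.

\begin{theorem}\label{t:clt}
Assume (\ref{xi}) and $E|\xi|^{2+\delta}<\infty$ for some $\delta>0$. For every
$n$ the family $\{\sqrt N(R_{lm}-\nu(R_{lm}))\}_{l\le m\le n}$ converges, with all
moments, to a centered Gaussian family whose covariance does not depend on the
law of $\xi$. The same holds for $\sqrt N(\la R_{12}\ra-q_N)$.
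\end{theorem}

The second identifies the centering. Define the $\mathbb R^2$-valued functions
\begin{equation}\label{Psi}
\begin{gathered}
\Omega(v)=\big(vK(vq,vs),\ vD(vq,vs)\big),\qquad
\Phi(v)=\alpha\,\M'(q,s)^{-1}\Omega(v),\\
\Psi(t)=(\Psi_1(t),\Psi_2(t))=\Phi(1+t^2)-\Phi(1)-t^2\Phi'(1).
\end{gathered}
\end{equation}

\begin{theorem}\label{t:bias}
Under (\ref{xi}) alone,
\begin{equation}\label{bias}
(q_N-q,\ s_N-s)=N\,E\Psi(\xi/\sqrt N)+o(\eta_N)+O(1/N).
\end{equation}
\end{theorem}

\begin{remark}
Formula (\ref{bias}) says that a pattern with one component of size $t\sqrt N$
acts, to first order, as a Gaussian pattern of variance $1+t^2$. Like Theorem
\ref{t:ST}, our results concern the Hamiltonian (\ref{H}) at fixed $\e>0$. We do
not know whether Theorem \ref{t:clt} holds with $\delta=0$.
\end{remark}

The limiting free energy and overlaps of (\ref{H}) and of related convex models
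are studied in \cite[Chapter 3]{T} and \cite{BCPS,CCM}. Free energy fluctuations
of symmetric perceptrons are studied in \cite{DGHL}. Universality theorems such
as \cite{CH,Ch,HS} concern the leading order, as does the analysis of entries
with infinite variance in \cite{TTK}. We know of no earlier necessary condition
for a central limit theorem in this model, and of no such theorem for
heavy-tailed patterns.

The closest analogues are in random matrix theory. Lee and Yin \cite{LY} found a
necessary and sufficient tail condition for edge universality. Spectral
statistics for tail exponents between two and four are treated in \cite{BM,BLX}.
Condition (\ref{tail}) itself appears in \cite{LPXZ}, for linear statistics of
sample correlation matrices with regularly varying entries. Those works rely on
resolvents, which have no direct counterpart for (\ref{H}).

We use Lindeberg's replacement of entries, as in \cite{CH,Ch}, and the two cavity
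interpolations of \cite{T,ST2}. The estimates of \cite{ST2} depend on the norm of
the matrix $\{\xi^{(\mu)}_i/\sqrt N\}$, which diverges for heavy tails. We avoid
this norm by removing whole clusters of large entries. This shows that the spins
have bounded moments of all orders under (\ref{xi}) alone.

The function $g$ has the properties
\begin{equation}\label{g}
g\le0,\qquad g''\le0,\qquad |g^{(r)}|\le C_r\ \ (r\ge2),\qquad g'^2\le C|g|.
\end{equation}
Indeed, the derivatives of $\log\mathrm H(t)+t^2/2$ are, up to sign, the cumulants
of the uniformly log-concave density proportional to $e^{-tu-u^2/2}$ on $u>0$.
The last bound follows from $g\le0$ and $g''\ge-C$. Every Gibbs measure
$\mathcal G$ below has a Hamiltonian with Hessian at least $z$. Hence (see
\cite{BGL}), for $r\ge2$, smooth $F$ and any probability measure $\pi$,
\begin{equation}\label{BL}
\la|F-\la F\ra|^r\ra\le C_r\la|\nabla F|^r\ra,\qquad
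\mathcal W_2^2(\pi,\mathcal G)\le\frac2z\,\mathrm{KL}(\pi|\mathcal G),
\end{equation}
where $\mathcal W_2$ is the Wasserstein distance and KL is the relative entropy.

\section{Proof of Main Results}

Below $N$ is large, and constants may depend on the parameters and on the law of
$\xi$. Put
$$
x=\xi/\sqrt N,\qquad \zeta=NE\min(x^2,|x|^3),\qquad \eta=\eta_N=NE\min(x^2,x^4).
$$
The Schwarz inequality gives
$\zeta\le LN^{-1/2}+(\eta\,E\{\xi^2;|\xi|>L\})^{1/2}$ for every $L\ge0$. Treating
the cases $E\xi^4<\infty$ and $E\xi^4=\infty$ separately, we get
\begin{equation}\label{zeta}
cN^{-1/2}\le\zeta\le\eta^{1/2},\qquad \zeta^2=o(\eta)+O(1/N).
\end{equation}
We measure fluctuations by
$$
y_{lm}=R_{lm}-\nu(R_{lm}),\qquad
\sigma_r=N^{-1/2}+\nu(|y_{11}|^r)^{1/r}+\nu(|y_{12}|^r)^{1/r}.
$$

Derivatives of Gibbs averages produce the following sums. If a sequence $U_l$, or
a symmetric array $U_{lm}$, is invariant under permutations of the indices
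greater than $n$, put
\begin{align*}
\ssum_lU_l&=\sum_{l\le n}U_l-nU_{n+1},\\
\ssum_{l,m}U_{lm}&=\sum_{l,m\le n}U_{lm}-2n\sum_{l\le n}U_{l,n+1}
-nU_{n+1,n+1}+n(n+1)U_{n+1,n+2}.
\end{align*}
These sums do not change when $n$ is increased. The double sum vanishes on the
constant array ${\bf 1}$ and on the identity array ${\bf I}$.

We need a class of Hamiltonians that is stable under the cavity operations. A
\emph{system of order $j$} has the Hamiltonian
$$
-\sum_\mu g(S_\mu)+\sum_i\Big(\gamma_iJ_i+\frac{z_i}2J_i^2\Big),\qquad
S_\mu=\sum_ix_{\mu i}J_i.
$$
Its matrix has $p$ rows, the $N$ original columns and possibly some additional
columns. Rows and columns are called lines. At most $j$ lines are \emph{marked},
and they include all additional columns. The entries and the fields $\gamma_i$
are independent, and they obey three rules.
\begin{itemize}
\item Unmarked lines meet in entries distributed as $x$. An unmarked column has
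$z_i=z$ and $\gamma_i\sim\mathcal N(0,h^2)$. The unmarked lines form the \emph{bulk}.
\item Each marked line has a parameter $\theta\in[0,1]$ and meets the unmarked
lines in $\mathcal N(0,\theta/N)$ entries. If $\theta=1$, any of these may instead
be distributed as $x$. A marked column has $z\le z_i\le j$ and a centered Gaussian
field of variance at most $j$.
\item Two marked lines meet either in a constant or in a random entry of one of
the kinds above.
\end{itemize}
The \emph{weight} $w$ of the system is $2$ plus the sum of the moduli of its
constant entries. Overlaps are always computed from the $N$ original columns,
and $R^\circ_{lm}$ is the contribution of the unmarked ones. The symbol $\nu$
always refers to (\ref{H}).

A \emph{local observable} $O$ of order $j$ is a product of at most $j$ factors of
the form $J_i^l$, $g^{(r)}(S_\mu^l)$ or $S_\mu^l$, where $i,\mu$ are marked and
$1\le l,r\le j$. At most one factor may be of the last form. The empty product
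is allowed.

The next two propositions are proved in Section 3.

\begin{proposition}\label{p:apr}
For a system and a local observable of order $j$, an integer $r\ge0$ and
$0<\delta\le1$,
$$
E\la|y_{lm}|^r|O|\ra\le C_{j,r,\delta}\,w^{3/2}\sigma_{r+\delta}^r.
$$
\end{proposition}

\begin{proposition}\label{p:conc}
We have $\sigma_r\le C_rN^{-1/4}$ for every $r$. On compact subsets of
$(0,\infty)\times[0,\infty)$, the functions $(z,h^2)\mapsto(q_N,s_N)$ are bounded
and Lipschitz, and $s_N\ge c>0$, uniformly in $N$.
\end{proposition}

For a polynomial $f$ in the overlaps define
$$
\kappa_j(f)=\sup\,w^{-3/2}|E\la fO\ra|,
$$
where the supremum is over all systems and local observables of order $j$. The
modulus stands outside the expectation, so that $\kappa_j$ detects cancellations.
We write $j'$ for a larger order, independent of $N$, which may change from line
to line. Put
$$
Q_{lm}=q+s\delta_{lm},\qquad Y_{lm}=R_{lm}-Q_{lm}.
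$$
Symbols such as $\kappa_j(fY)$ and $\kappa_j(fYY)$ include a maximum over the
omitted replica indices. Until Proposition \ref{p:lim} is proved, $q\ge0$ and
$s>0$ are arbitrary fixed numbers.

A column is \emph{free} if its random entries vanish, $z_i=1/s$, and its field
has variance $q/s^2$. Before the factors $e^{g}$ are applied, its spin has the
law $\mathcal N(u\sqrt q,s)$, where $u$ is part of the disorder. To
\emph{decouple a marked row} with parameter $\theta_0$ means to set its random
entries to zero and to attach it to a new free column by the constant entry
$\sqrt{\theta_0}$.

\begin{lemma}\label{l:row}
Consider $E\la fO\ra$ in a system of order $j$.

(a) It changes by at most $Cw^{3/2}\zeta\kappa_{j'}(f)$ if the entries of a marked
line that are distributed as $x$ are replaced by $\mathcal N(0,1/N)$ entries. The
same holds if one random entry of a marked line is set to zero.

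(b) It changes by at most $Cw^{3/2}e(f)$ if a marked row is decoupled, where
$$
e(f)=\zeta\kappa_{j'}(f)+\kappa_{j'}(fY).
$$
\end{lemma}

\pf{} For a row $\mu$ put $\D_lO=\partial O/\partial S_\mu^l+g'(S^l_\mu)O$. Then
$$
\frac{\partial}{\partial x_{\mu i}}\la fO\ra=\ssum_l\la fJ_i^l\,\D_lO\ra.
$$
Mark both lines through the entry $(\mu,i)$, and let $\varphi(t)$ be the value of
$E\la fO\ra$ when this entry is the constant $t$. By the last formula,
\begin{equation}\label{der}
|\varphi^{(r)}(t)|\le C(w+|t|)^{3/2}\kappa_{j'}(f),\qquad 0\le r\le5.
\end{equation}
So $\varphi$ differs from its quadratic Taylor polynomial at $0$ by at most
$Cw^{3/2}\kappa_{j'}(f)\min(t^2,|t|^3)$. Thus one replacement costs
$Cw^{3/2}\kappa_{j'}(f)\zeta/N$, and setting an entry to zero costs
$Cw^{3/2}\kappa_{j'}(f)/N$. This proves (a).

For (b), use (a) to remove the random entries of the row in marked columns and to
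make the others Gaussian. Now give the row the parameter $\theta\in[0,\theta_0]$,
and give the new free column the entry $\sqrt{\theta_0-\theta}$. Gaussian
integration by parts yields
\begin{equation}\label{rowint}
\frac d{d\theta}E\la fO\ra=\frac12\ssum_{l,m}
E\la f\,(R^\circ_{lm}-Q_{lm})\,\D_l\D_mO\ra.
\end{equation}
(Such identities are first obtained with the non-Gaussian entries fixed, and then
averaged in integrated form, as Proposition \ref{p:apr} permits.) Since
$N(R_{lm}-R^\circ_{lm})$ is a sum of at most $j$ local observables, the right side
is at most $Cw^{3/2}e(f)$ in modulus. \hfill$\square$

\medskip
We record the averages for a row attached only to its own free column, by the
entry $1$. Let $\ell(t)=\log\mathrm H((k-t)/\sqrt{s+\e})$, evaluated at
$t=u\sqrt q$. Then
\begin{equation}\label{one}
\begin{gathered}
\la g'\ra=\ell',\qquad \la g''+g'^2\ra=\ell''+\ell'^2,\\
\la S\ra=t+s\ell',\qquad \la Sg'\ra=t\ell'+s(\ell''+\ell'^2).
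\end{gathered}
\end{equation}
Also $E\ell'^2=D$, $E\ell''=-K$ and $E\{t\ell'\}=-qK$. We write $\nu_0$ for
$E\la\dots\ra$ in this one-row system. If the row is attached instead to several
free columns of its own, with squared entries summing to $v$, then $(q,s)$ is
replaced by $(vq,vs)$. In that case
\begin{equation}\label{omega}
E\la S^ag'(S^b)\ra=\omega_{ab}(v)\equiv s\,\Omega_2(v)-Q_{ab}\,\Omega_1(v).
\end{equation}

Our basic identity follows from $\la\nabla_{J^b}\cdot(fJ^a)\ra=
\la f\,(J^a,\nabla\mathcal H(J^b))\ra$, the symmetry between the rows, and
integration by parts in ${\bf h}$:
\begin{equation}\label{SD}
\nu\Big(f\Big[zR_{ab}-\delta_{ab}-h^2\ssum_lR_{al}-\frac pNS_1^ag'(S_1^b)\Big]\Big)
=\frac1N\nu(\mathcal B_{ab}f),
\end{equation}
where
$$
\mathcal B_{ab}f=\sum_{l\le m}(\delta_{lb}R_{am}+\delta_{mb}R_{al})
\frac{\partial f}{\partial R_{lm}}.
$$
The deterministic counterpart of the square bracket is
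\begin{equation}\label{det}
zQ_{ab}-\delta_{ab}-h^2s-\alpha\omega_{ab}(1)
=s(\M_2(q,s)-h^2)-Q_{ab}(\M_1(q,s)-z).
\end{equation}

\pf{ of Proposition \ref{p:lim}} By Proposition \ref{p:conc}, every subsequence
has a further subsequence along which $(q_N,s_N)$ converges to a locally Lipschitz
function $(q,s)$ of $(z,h^2)$, with $s>0$. Along it $e(1)\to0$, by Propositions
\ref{p:apr} and \ref{p:conc}. Take $f=1$ in (\ref{SD}) and decouple the first row.
We find that (\ref{det}) vanishes for all $a,b$. This is (\ref{RS}), and it
implies $q>0$.

Thus the limit is a locally Lipschitz right inverse of $\M$. Taking limit points
of its difference quotients, we see that both coordinate vectors lie in the range
of $\M'(q,s)$. Hence $\M'(q,s)$ is invertible.

Fix $h$ and let $z$ be large. Since $K\ge0$ and $D\le C(1+q)$, a solution of
(\ref{RS}) has $s\le1/z$ and $q\le Cs^2$. It is a fixed point of
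$$
(q,s)\mapsto\big((h^2+\alpha D)(z+\alpha K)^{-2},\ (z+\alpha K)^{-1}\big),
$$
which is a contraction of $[0,1]^2$. So any two limit functions, for the same law
of $\xi$ or for different laws, agree for large $z$. The set of $z$ where they
agree is closed, and it is open by the inverse function theorem. Hence they agree
everywhere. Finally, $s^4\det\M'\to1$ as $z\to\infty$, so $\det\M'>0$ for all $z$
by continuity. \hfill$\square$

\medskip
From now on $(q,s)$ is this limit, and $\Delta=|q_N-q|+|s_N-s|\to0$. Put
$O_{ab}=S_1^ag'(S_1^b)-\omega_{ab}(1)$. Let $\cC_{ab}(f)$ be $\nu(fO_{ab})$ minus
the same average with the first row made Gaussian. By Lemma \ref{l:row}(a),
\begin{equation}\label{Cf}
|\cC_{ab}(f)|\le C\zeta\kappa_{j'}(f).
\end{equation}
Let $\mathcal V_n$ be the finite-dimensional space of symmetric arrays invariant
under permutations of the indices greater than $n$. Define
$$
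(\cL U)_{ab}=zU_{ab}-h^2\ssum_lU_{al}-\frac\alpha2\ssum_{l,m}U_{lm}\,\nu_0(\D_l\D_mO_{ab}).
$$
For $U=U_1{\bf 1}+U_2{\bf I}$, Gaussian integration by parts shows that
$(\cL U)_{ab}$ is the derivative of (\ref{det}) in $(q,s)$ along $(U_1,U_2)$.
Therefore
\begin{equation}\label{L0}
(\cL U)_{ab}=sV_2-Q_{ab}V_1,\qquad (V_1,V_2)=\M'(q,s)(U_1,U_2).
\end{equation}

\begin{proposition}\label{p:inj}
The operator $\cL$ is injective on $\mathcal V_n$ for every $n$.
\end{proposition}

The proof is in Section 3. Note that for $U\in\mathcal V_n$ the array $\cL U$ is
determined by its entries with $a,b\le n+2$.

\begin{lemma}\label{l:lin}
Let $f$ depend on $n$ replicas, and put $U_{lm}=\nu(fY_{lm})$. Then
\begin{equation}\label{lin}
\begin{split}
(\cL U)_{ab}={}&\frac1N\nu(\mathcal B_{ab}f)+\alpha\,\cC_{ab}(f)\\
&+O\Big(\frac{\kappa_{j'}(f)}N+\zeta\kappa_{j'}(fY)+\kappa_{j'}(fYY)\Big).
\end{split}
\end{equation}
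Moreover, $\Delta\le C\zeta$.
\end{lemma}

\pf{} Since (\ref{det}) vanishes, the left side of (\ref{SD}) equals
$$
zU_{ab}-h^2\ssum_lU_{al}-\alpha\nu(fO_{ab})+O(\kappa_{j'}(f)/N).
$$
Make the first row Gaussian, which produces $\cC_{ab}(f)$, and interpolate as in
(\ref{rowint}). Here $R^\circ=R$. At $\theta=0$ the first row is independent of the
rest of the system, whose average we denote by $\nu^-$. So at $\theta=0$ the
average of $fO_{ab}$ is zero, and its derivative is
$$
\frac12\ssum_{l,m}\nu^-(fY_{lm})\,\nu_0(\D_l\D_mO_{ab}).
$$
A second use of (\ref{rowint}) bounds the second derivative by $C\kappa_{j'}(fYY)$.
Lemma \ref{l:row}(b), with $O=1$, replaces $\nu^-(fY_{lm})$ by $U_{lm}$ at the cost
$Ce(fY_{lm})$. This proves (\ref{lin}).

For $f=1$ we have $U=(q_N-q){\bf 1}+(s_N-s){\bf I}$. By (\ref{L0}), (\ref{Cf}) and
Proposition \ref{p:apr}, $\Delta\le C(\zeta+\Delta^2+\sigma_3^2)$. Since
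$\Delta\to0$ and $\sigma_3^2\le CN^{-1/2}\le C\zeta$, the last claim follows.
\hfill$\square$

\medskip
To control $\cC_{ab}$ we must also treat columns. To \emph{decouple a marked
column} with parameter $\theta_0$ means to set its random entries to zero, to add
$\theta_0\alpha K$ to $z_i$, and to add $\theta_0\alpha D$ to the variance of its
field. By (\ref{RS}), a column of (\ref{H}) becomes free. When all marked lines
are decoupled, the system splits into its bulk and an independent finite block.
Let $c(O)$ be the value of $E\la O\ra$ in this block.

\begin{lemma}\label{l:dec}
(a) Uniformly over systems and local observables of order $j$,
$$
E\la O\ra=c(O)+o(1)\,w^{3/2}.
$$

(b) Let $f=P-\nu(P)$, where $P$ is a monomial of degree $r-1\ge1$ in the $y_{lm}$.
Fix $c_0>0$ and $0<\delta\le1$. For those $N$ with $\zeta\le N^{-c_0}$,
$$
\kappa_j(f)\le C\sigma_{r+\delta}^r.
$$
\end{lemma}

Part (b) gains one power of $\sigma$ over Proposition \ref{p:apr}.

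\pf{} We claim that decoupling a column also costs at most $Cw^{3/2}e(f)$. By
Lemma \ref{l:row}(a), we may assume that its random entries are Gaussian and lie
in unmarked rows. Give it the parameter $\theta\le\theta_0$, and add
$(\theta_0-\theta)\alpha K$ to $z_i$ and $(\theta_0-\theta)\alpha D$ to the variance
of the field. Put
$$
G^\mu_{lm}=g'(S_\mu^l)g'(S_\mu^m)-D+\delta_{lm}(g''(S^l_\mu)+K).
$$
There are $\alpha N+O(1)$ unmarked rows, so integration by parts gives
$$
\frac d{d\theta}E\la fO\ra=\frac1{2N}\sum_{\mu\ \rm unmarked}\ \ssum_{l,m}
E\la fO\,J_i^lJ_i^m\,G^\mu_{lm}\ra+O\big(w^{3/2}\kappa_{j'}(f)/N\big).
$$
In each term mark the row $\mu$ and decouple it, at the cost $Cw^{3/2}e(f)$. This
row had no constant entries, so it becomes independent of the rest. By (\ref{one}),
$\nu_0(G^\mu_{lm})=0$, and the term vanishes. This proves the claim.

Now decouple all marked lines in turn. For $f=1$ we have
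$e(1)\le C(\zeta+\Delta+\sigma_2)\to0$, which gives (a).

For (b), replace $f(R)$ by $f(R^\circ)$ in the decoupled system. By Proposition
\ref{p:apr} this costs at most
$$
Cw^{3/2}\sum_{d=1}^{r-1}N^{-d}\sigma_{r+\delta}^{r-1-d}\le Cw^{3/2}\sigma^r_{r+\delta}.
$$
If $f^\circ$ is the average of $f(R^\circ)$ in the bulk, we obtain
$$
|E\la fO\ra-c(O)f^\circ|\le Cw^{3/2}\big(e(f)+\sigma^r_{r+\delta}\big).
$$
Apply this also to $O=1$ in the system (\ref{H}), marked so as to have the same
bulk. Since $\nu(f)=0$, it gives $|f^\circ|\le C(e(f)+\sigma_{r+\delta}^r)$.
Further, $|c(O)|\le Cw^{3/2}$ and
$\kappa_{j'}(fY)\le C\sigma_{r+\delta}^r+\Delta\kappa_{j'}(f)$. With
$\Delta\le C\zeta$, these bounds yield
$$
\kappa_j(f)\le C\zeta\kappa_{j'}(f)+C\sigma_{r+\delta}^r.
$$
Iterate this inequality a fixed number $d\ge r/(2c_0)$ of times. The remainder is
at most $C\zeta^d\le CN^{-r/2}\le C\sigma_{r+\delta}^r$. \hfill$\square$

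\begin{lemma}\label{l:mom}
Let $N\to\infty$ through values with $\zeta\le N^{-c_0}$. Then
$\sigma_r\le C_rN^{-1/2}$ for all $r$. For every monomial $P$ in
$V=\{\sqrt N y_{ab}\}_{a\le b\le n}$, and for $l\le m\le n$,
\begin{equation}\label{wick}
\nu(V_{lm}P(V))=\sum_{a\le b\le n}\Gamma_{lm,ab}\,
\nu\Big(\frac{\partial P}{\partial V_{ab}}(V)\Big)+o(1),
\end{equation}
where $\Gamma$ depends neither on $P$ nor on the law of $\xi$.
\end{lemma}

\pf{} Take $f$ as in Lemma \ref{l:dec}(b). Then $\nu(fY_{lm})=\nu(Py_{lm})$. In
(\ref{lin}) write each $Y_{lm}$ as $y_{lm}$ plus a constant of size $O(\zeta)$. By
(\ref{Cf}), Lemma \ref{l:dec}(b) and Proposition \ref{p:apr},
\begin{equation}\label{lin2}
\big(\cL\,\nu(Py)\big)_{ab}=\frac1N\nu(\mathcal B_{ab}P)
+O\big(\zeta\sigma_{r+\delta}^r+\sigma_{r+1+\delta}^{r+1}\big).
\end{equation}
By Proposition \ref{p:conc}, the event $|y_{lm}|>N^{-1/5}$ has probability smaller
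than any power of $1/N$. Hence $\sigma_\rho^\rho\le CN^{-(\rho-r)/5}\sigma_r^r$ for
$\rho\ge r$. Since $\sigma_\rho\ge N^{-1/2}$, the error in (\ref{lin2}) is at most
$$
CN^{\delta/2}(N^{-c_0}+N^{-1/5})\,\sigma_r^r,
$$
which is $o(\sigma_r^r)$ for small $\delta$.

Let $r$ be even, and take $P=y_{11}^{r-1}$ and $P=y_{12}^{r-1}$. Proposition
\ref{p:inj} and the H\"older inequality give
$$
\sigma_r^r\le CN^{-r/2}+CN^{-1}\sigma_r^{r-2}+o(\sigma_r^r).
$$
So $\sigma_r\le C_rN^{-1/2}$. For a general $P$ the error in (\ref{lin2}) is now
$o(N^{-r/2})$. With the same error, $R$ may be replaced by $Q$ in the coefficients
of $\mathcal B_{ab}$. Applying a fixed left inverse of $\cL$ on $\mathcal V_n$, we
get (\ref{wick}). \hfill$\square$

\medskip
If $\eta\le N^{-1/5}$, then $\zeta\le N^{-1/10}$ and Lemma \ref{l:mom} applies.
Otherwise Proposition \ref{p:conc} gives $\sigma_r\le CN^{-1/20}\eta$. Hence, under
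(\ref{xi}) alone,
\begin{equation}\label{sig}
\sigma_r=O(N^{-1/2})+o(\eta).
\end{equation}

\pf{ of Theorem \ref{t:clt}} We may take $\delta\le1$. Then
$\zeta\le N^{-\delta/2}E|\xi|^{2+\delta}$, so Lemma \ref{l:mom} applies. Linear $P$
in (\ref{wick}) show that $\Gamma$ is the limiting covariance of $V$. Relation
(\ref{wick}) is then the recursion for the moments of the centered Gaussian family
with this covariance, and the first claim follows by induction on the degree. The
$r$-th moment of $\sqrt N(\la R_{12}\ra-q_N)$ is $\nu(V_{12}V_{34}\cdots V_{2r-1,2r})$.
By Wick's formula it tends to the $r$-th moment of $\mathcal N(0,\Gamma_{12,34})$.
\hfill$\square$

\pf{ of Theorem \ref{t:bias}} Take $f=1$ in (\ref{lin}). The error there is
$O(\zeta^2+\sigma_3^2)$, which is $o(\eta)+O(1/N)$ by (\ref{zeta}) and (\ref{sig}).
It remains to compute $\cC_{ab}(1)$.

Let $\varphi_i(t)$ be the value of $E\la O_{ab}\ra$ when the first row has Gaussian
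entries before the column $i$, the entry $t$ in that column, and its original
entries after it. Then
$$
\cC_{ab}(1)=\sum_{i\le N}\big(E\varphi_i(x)-E\varphi_i(u/\sqrt N)\big).
$$
Decoupling the first row and the column $i$ leaves a row attached to two free
columns, by the entries $1$ and $t$. By Lemma \ref{l:dec}(a) and (\ref{omega}),
$$
\varphi_i(t)=\omega_{ab}(1+t^2)-\omega_{ab}(1)+\rho_i(t),\qquad
|\rho_i(t)|\le o(1)(2+|t|)^{3/2},
$$
uniformly in $i$ and $t$. By (\ref{der}), $\rho_i$ is bounded in $C^5[-1,1]$. By
interpolation it tends to zero in $C^4[-1,1]$.

The third derivative needs a better bound, because $\xi$ need not be symmetric.
The number $\rho_i'''(0)=\varphi_i'''(0)$ is a combination of averages of local
observables, each with exactly three factors of the form $J_i^l$. Make the random
entries of the column $i$ Gaussian. By Lemma \ref{l:row}(a) this costs $O(\zeta)$.
The averages then vanish, because changing the sign of that column and of its field
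preserves the law of the disorder and reverses $J_i$. Thus $\rho_i'''(0)=O(\zeta)$,
and for all $t$
$$
\big|\rho_i(t)-\rho_i(0)-t\rho_i'(0)-\tfrac12t^2\rho_i''(0)\big|
\le o(1)\min(t^2,t^4)+C\zeta\min(t^2,|t|^3).
$$

The function $\Omega$ is smooth in $\lambda=v^{-1/2}\in[0,1]$, because
\begin{equation}\label{Om}
\Omega(v)=\frac{\big(EA'(X_\lambda),\ EA^2(X_\lambda)\big)}{s+\e\lambda^2},\qquad
X_\lambda=\frac{k\lambda+u\sqrt q}{\sqrt{s+\e\lambda^2}}.
\end{equation}
It follows that
\begin{equation}\label{Psib}
|\Psi(t)|\le C\min(t^2,t^4),\qquad |\Psi'(t)|\le C\min(|t|,|t|^3),
\end{equation}
and that the same bounds hold with $\omega_{ab}$ in place of $\Phi$ in the
definition of $\Psi$. The variables $x$ and $u/\sqrt N$ have the same first two
moments. Therefore
$$
\cC_{ab}(1)=NE\{\omega_{ab}(1+x^2)-\omega_{ab}(1)-x^2\omega_{ab}'(1)\}
+o(\eta)+O(\zeta^2).
$$
Insert this in (\ref{lin}) and compare (\ref{omega}) with (\ref{L0}). We get
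$$
\M'(q,s)(q_N-q,s_N-s)=\alpha NE\{\Omega(1+x^2)-\Omega(1)-x^2\Omega'(1)\}
+o(\eta)+O(1/N),
$$
which is (\ref{bias}). \hfill$\square$

\medskip
For the lower bound we must exclude cancellation in $E\Psi_1(x)$ between entries of
different sizes. This is done by the following proposition, proved in Section 3.

\begin{proposition}\label{p:sign}
Let $\alpha<2$ and $k>0$. There is $\e_1(\alpha,k,z,h)>0$ such that, for
$\e\le\e_1$, the first component of $\Phi$ satisfies $\Phi_1''(v)>0$ for all
$v\ge1$.
\end{proposition}

\pf{ of Theorem \ref{t:main}} By Proposition \ref{p:sign} and (\ref{Psib}),
$\Psi_1'(t)>0$ for $t>0$, and
$$
c\min(t^2,t^4)\le\Psi_1(t)\le C\min(t^2,t^4).
$$
So (ii) follows from Theorem \ref{t:bias} and the relation $N\eta\to E\xi^4$.

For $\psi=\Psi_1$ and for $\psi(t)=\min(t^2,t^4)$ we have
$$
N^{\gamma/2}E\psi(x)=\int_0^\infty\psi'(t)\,N^{\gamma/2}\Prob\{|\xi|>t\sqrt N\}\,dt,
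$$
and $\psi'(t)t^{-\gamma}$ is integrable for $2<\gamma<4$. Dominated convergence,
with Theorems \ref{t:clt} and \ref{t:bias}, gives (iii). With $\gamma=3$ it also
shows that (\ref{tail}) implies $\sqrt N\eta\to0$. The converse holds because
$\eta\ge N\Prob\{|\xi|>\sqrt N\}$.

Assume (\ref{tail}). Then $E|\xi|^{5/2}<\infty$, so Theorem \ref{t:clt} applies, and
$\sqrt N(q_N-q)\to0$ by (ii). Hence $\dot q$ has the stated limit.

Conversely, suppose that $\dot q$ has a centered Gaussian limit. We may assume
$E\xi^4=\infty$, since otherwise (\ref{tail}) holds. By (ii) and (\ref{sig}),
$$
E\dot q\ge c\sqrt N\eta,\qquad (\mathrm{Var}\,\dot q)^{1/2}=O(1)+o(\sqrt N\eta).
$$
Tightness forces $\sqrt N\eta$ to be bounded. Then $\dot q$ is bounded in $L^2$, and
so $E\dot q\to0$. Hence $\sqrt N\eta\to0$, which is (\ref{tail}). \hfill$\square$

\section{Auxiliary results}

In this section $\|F\|_r=(E\la|F|^r\ra)^{1/r}$.

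\pf{ of Proposition \ref{p:apr}} We begin with an estimate at fixed disorder.
Denote the rows and columns of the matrix by $x_\mu$ and $x^i$. Let $Z$ be the
partition function, $\mathcal G$ the Gibbs measure, ${\bf m}=\la J\ra$ and
$F_\mu=\la g'(S_\mu)\ra$.

Fix a set $B$ of rows and a set $I$ of columns. A superscript ``$-$'' refers to the
system with these lines deleted, whose spins we extend by zero on $I$. Put
\begin{equation}\label{W}
\begin{split}
W={}&\sum_{i\in I}\Big[1+\gamma_i^2+\log(1+|x^i|^2)
+\Big(\sum_{\mu\notin B}x_{\mu i}F_\mu^-\Big)^2\Big]\\
&+\sum_{\mu\in B}\Big[1+\sum_{i\notin I}x_{\mu i}^2+(x_\mu,{\bf m}^-)^2\Big],
\end{split}
\end{equation}
and $\mathcal E=-\sum_{\mu\in B}g(S_\mu)\ge0$. We claim that
\begin{equation}\label{detb}
|\log Z-\log Z^-|+\log\la e^{\mathcal E}\ra+\mathcal W_2^2(\mathcal G,\mathcal G^-)\le CW.
\end{equation}

Shift each $S_\mu$ in the reduced system by a number $o_\mu$. By Pr\'ekopa's
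theorem the logarithm of its partition function is concave in the shifts, so it is
at most $\log Z^-+\sum o_\mu F^-_\mu$. Take $o_\mu=\sum_{i\in I}x_{\mu i}J_i$ and
integrate over the spins in $I$. This gives
$$
Z\le Z\la e^{\mathcal E}\ra\le Z^-e^{CW}.
$$
For the opposite bound, let $\pi$ be the product of the reduced Gibbs measure and
the laws $\mathcal N(0,(1+|x^i|^2)^{-1})$, $i\in I$. If $\mathcal H$ is the
Hamiltonian of the system and $\mathcal S$ the differential entropy, then
$$
\log Z=\mathrm{KL}(\pi|\mathcal G)+\mathcal S(\pi)-\pi(\mathcal H).
$$
Under $\pi$ the spins in $I$ are independent and centered. As $g''$ is bounded,
they raise the mean energy by at most
$C\sum_{i\in I}(1+|x^i|^2)\pi(J_i^2)=C|I|$. With these spins set to zero, the rows
in $B$ contribute at most $CW$, by (\ref{BL}) and the bound $|g(t)|\le C(1+t^2)$.
The entropy of the Gaussian factors is at least $-W$. Hence
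$$
\mathcal S(\pi)-\pi(\mathcal H)\ge\log Z^--CW.
$$
The two bounds control the first two terms of (\ref{detb}), and they show that
$\mathrm{KL}(\pi|\mathcal G)\le CW$. The third term is then bounded by (\ref{BL})
and $\mathcal W_2^2(\pi,\mathcal G^-)\le|I|$. This proves the claim.

In particular $|{\bf m}-{\bf m}^-|^2\le CW$. By (\ref{g}), (\ref{BL}) and
(\ref{detb}), for $i\in I$ and $\mu\in B$,
\begin{equation}\label{loc}
\Big\la J_i^{2r}\Big\ra,\quad \Big\la g'(S_\mu)^{2r}\Big\ra,\quad
\Big\la\Big(\frac{S_\mu}{1+|x_\mu|}\Big)^{2r}\Big\ra\ \le\ C_rW^r.
\end{equation}
If $B$ and $I$ contain all the lines, the terms of (\ref{W}) that involve the reduced
system are absent. Since $E|x^i|^2\le Cw^2$, we get the global bound
\begin{equation}\label{glob}
\big\|\la|J|^2\ra+|F|^2\big\|_r\le C_rN\log w.
\end{equation}
It holds also when any lines are deleted from the system.

We now choose $B$ and $I$. Call a random entry an \emph{edge} between its row and
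its column if its modulus exceeds $1$. Each entry is an edge with probability
$o(1/N)$. Let $B\cup I$ be the set of lines connected by edges to the marked lines,
including the marked lines themselves, and let $n_*=|B|+|I|$.

Explore this cluster one line at a time. The number of new edges at each step is
dominated by a binomial variable of mean $o(1)$, so $\Prob\{n_*\ge d\}\le Ce^{-d}$.
The sum of $\log(1+x_{\mu i}^2)$ over the new edges at one step has bounded
conditional moments, because
$$
NE\{\log^r(1+x^2);\,|x|>1\}\le C_r\qquad(r\ge1),
$$
and likewise for Gaussian entries. By the Minkowski inequality, the same sum over all
edges of the cluster has bounded moments.

Condition on $(B,I)$. The block $B^c\times I^c$ and the fields keep their original
law. The entries in $B\times I^c$ and $B^c\times I$ are independent of them and of
each other, and are conditioned to have modulus at most $1$. Each such entry
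$\tilde x$ satisfies
$$
|E\tilde x|+E\tilde x^2\le C/N,\qquad E\tilde x^4\le\delta_N/N,\qquad \delta_N\to0.
$$
For an integer $r\ge2$ and a fixed vector $a$, Rosenthal's inequality gives
\begin{equation}\label{ros}
E\Big(\sum_i\tilde x_ia_i\Big)^{2r}\le C\Big(\frac{|a|^2}N\Big)^r
+\frac{C\delta_N}N\sum_ia_i^{2r}.
\end{equation}
The sums $\sum_i\tilde x_i^2$ have bounded moments.

Let $M$ be the maximum of $E\,{\bf m}_i^{2r}$ and $EF_\mu^{2r}$ over all $i,\mu$ and
all systems obtained from (\ref{H}) by deleting lines. It is finite by (\ref{glob}).
Apply (\ref{ros}) with $a=F^-$ and $a={\bf m}^-$, and use (\ref{glob}) for the first
term. In (\ref{W}) bound $\log(1+|x^i|^2)$ by $\sum_\mu\log(1+x_{\mu i}^2)$. Here the
constant entries contribute at most $C\log w$, and the random entries of $B\times I$
that are not edges contribute at most $n_*^2$. Averaging over $(B,I)$, we obtain
$$
EW^r\le C\log^rw+C\delta_NM.
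$$
This bound also applies to the systems that define $M$, with any one line marked.
By (\ref{loc}), $M\le C+C\delta_NM$. Hence $M\le C$, and
\begin{equation}\label{Wr}
\|W\|_r\le C_r\log w\qquad\text{for all }r.
\end{equation}

Let $T$ denote any quantity with $\|T\|_r\le C_r\log^Cw$ for all $r$. By (\ref{loc})
and (\ref{Wr}), $|O|\le(1+|x_\mu|)T$, where the factor $1+|x_\mu|$ is needed only if
$O$ contains some $S_\mu^l$.

The bulk has the same reduced system as the full one, and its value of $W$ is no
larger. So (\ref{detb}) applies to both. Denoting the bulk by a superscript
``$\circ$'', we get
\begin{equation}\label{bulk}
|\log Z-\log Z^\circ|+\mathcal W_2^2(\mathcal G,\mathcal G^\circ)\le CW.
\end{equation}
The quantities $\la R_{11}\ra^{1/2}$ and $\la R_{12}\ra^{1/2}$ are
$N^{-1/2}$-Lipschitz for $\mathcal W_2$. With (\ref{BL}) and (\ref{glob}), this gives
$$
y_{lm}=y^\circ_{lm}+N^{-1/2}T,\qquad y^\circ_{lm}=\la R_{lm}\ra^\circ-\nu(R_{lm}).
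$$
The same relation holds for (\ref{H}), marked so as to have the same bulk. Hence
$\|y^\circ_{lm}\|_\rho\le C\sigma_\rho$ for $\rho\ge1$. The variable $y^\circ_{lm}$
is independent of the marked row $x_\mu$, and $\|1+|x_\mu|\|_2\le Cw$. For $r\ge1$
the H\"older inequality therefore gives
\begin{align*}
E\la|y_{lm}|^r|O|\ra
&\le C\log^Cw\,\Big(\big\|(1+|x_\mu|)\,|y^\circ_{lm}|^r\big\|_{1+\delta/r}
+wN^{-r/2}\Big)\\
&\le Cw^{3/2}\sigma_{r+\delta}^r.
\end{align*}
The case $r=0$ follows directly from the bound on $|O|$. \hfill$\square$

\pf{ of Proposition \ref{p:conc}} The constants in the preceding proof are locally
uniform in $z>0$ and $h\ge0$. Replace the field $h{\bf h}$ by
$h{\bf h}+\sqrt t\,{\bf h}'$, where ${\bf h}'$ is an independent copy of ${\bf h}$.
Let $E'$ be the average over ${\bf h}'$, and put $\mathcal F(z,t)=N^{-1}E'\log Z$.
Then
$$
\partial_z\mathcal F=-\tfrac12E'\la R_{11}\ra,\qquad
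\partial_t\mathcal F=\tfrac12E'\la R_{11}-R_{12}\ra.
$$
Since the double starred sum vanishes on ${\bf 1}$ and ${\bf I}$, each second
derivative of $\mathcal F$ is $N$ times a fixed combination of Gibbs covariances of
overlaps, averaged by $E'$. By (\ref{BL}) and (\ref{glob}), it is bounded in every
$L^r$. As $E\mathcal F$ depends on $h,t$ only through $h^2+t$, this gives the
Lipschitz property. Boundedness follows from (\ref{glob}).

By (\ref{Wr}) and (\ref{bulk}), deleting one row or one column changes $\log Z$ by a
quantity bounded in every $L^r$. Reveal the rows and the components of ${\bf h}$ one
at a time. Burkholder's inequality then gives
$\|\mathcal F-E\mathcal F\|_r\le C_rN^{-1/2}$. Comparing the first derivatives at
$t=0$ with forward difference quotients of step $N^{-1/4}$, we obtain
$$
\|\la R_{lm}\ra-\nu(R_{lm})\|_r\le C_rN^{-1/4}.
$$
Together with (\ref{BL}), this bounds $\sigma_r$.

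Finally, $\la(J_i-\la J_i\ra)\partial_i\mathcal H\ra=1$ and
$\la(\partial_i\mathcal H)^2\ra=\la\partial_i^2\mathcal H\ra\le z+C|x^i|^2$. The
Schwarz and Jensen inequalities give $s_N\ge(z+C\alpha)^{-1}$. \hfill$\square$

\pf{ of Proposition \ref{p:inj}} We separate the three classes of modes of de
Almeida and Thouless \cite{AT}. Let $U\in\mathcal V_n$ and $\cL U=0$. The operator
$\cL$ commutes with permutations of the replicas.

Take distinct $l,m\le n$ and distinct $l',m'>n$, and let $\tau=(l\,l')$ and
$\tau'=(m\,m')$ be the transpositions. Then
$$
(1-\tau)(1-\tau')U=(U_{lm}-U_{lm'}-U_{l'm}+U_{l'm'})\,\Xi.
$$
Here $\Xi$ is the symmetric array with $\Xi_{lm}=\Xi_{l'm'}=1$,
$\Xi_{lm'}=\Xi_{l'm}=-1$ and zeros elsewhere. Its row sums vanish. Under $\nu_0$,
the operator $\D_l-\D_{l'}$ differentiates the Gibbs average of a function of $S^l$
with respect to the variable $t$ of (\ref{one}). Hence
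$$
(\cL\Xi)_{lm}=z-\alpha E\{(1+s\ell'')\ell''\}\ge z,
$$
because $\ell''\le0$ and $1+s\ell''=\la(S-\la S\ra)^2\ra/s\ge0$. So the coefficient
of $\Xi$ vanishes for all $l\ne m$. This means that
$$
U=U^0+\sum_{l\le n}(a_lE^l+b_lT^l),\qquad
E^l_{ab}=\delta_{al}\delta_{bl},\quad T^l_{ab}=\delta_{al}+\delta_{bl},
$$
where $U^0$ is a combination of ${\bf 1}$ and ${\bf I}$.

Fix $l$ and put $\Pi^i=a_lE^i+b_lT^i$. Since $(1-\tau)U=\Pi^l-\Pi^{l'}$, the array
$\cL\Pi^i$ does not depend on $i$. Let $a,b\le2$ and write
$c_{im}=\nu_0(\D_i\D_mO_{ab})$. The double sum in the definition of $\cL$ takes the
value
$$
a_l(c_{11}+c_{22}-2c_{33})
+2b_l\Big(\sum_{i,m\le2}c_{im}-4c_{13}-4c_{23}-2c_{33}+6c_{34}\Big)
$$
both on $a_l{\bf I}+2b_l{\bf 1}$ and on $\Pi^1+\Pi^2-2\Pi^3$. The terms with $z$ and
$h^2$ also agree on these two arrays. Thus
$$
\big(\cL(a_l{\bf I}+2b_l{\bf 1})\big)_{ab}=\big(\cL(\Pi^1+\Pi^2-2\Pi^3)\big)_{ab}=0.
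$$
By (\ref{L0}) and Proposition \ref{p:lim}, $a_l=b_l=0$. The same two facts then give
$U^0=0$. \hfill$\square$

\pf{ of Proposition \ref{p:sign}} We use the classical inequalities for the Gaussian
hazard rate \cite{Sa}:
\begin{equation}\label{haz}
A(t)>\max(t,0),\qquad 0<A'=A(A-t)<1,\qquad A''>0.
\end{equation}
They imply $A^2(t)\le t_+^2+2$.

We first show that $(q,s)$ does not degenerate as $\e\to0$. Integration by parts and
the Schwarz inequality give
$$
\sqrt q\,K=(s+\e)^{-1/2}E\{uA(X)\}\le(Eu_+^2)^{1/2}D^{1/2}=(D/2)^{1/2}.
$$
By (\ref{RS}), $q\ge\alpha s^2D$. Hence $\alpha sK\le\sqrt{\alpha/2}$, and
$$
1-\sqrt{\alpha/2}\le zs\le1.
$$
Also $q\le C+\alpha E(k+u\sqrt q)_+^2$, which bounds $q$ because $\alpha<2$. So every
sequence $\e\to0$ has a subsequence along which $(q,s)$ tends to a solution of
(\ref{RS}) with $\e=0$. This solution has $s>0$, and therefore $q>0$.

By Cramer's rule and $\det\M'>0$, $\Phi_1(v)$ is a positive multiple of
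$$
\phi(\lambda)=-\partial_s\M_1\,\Omega_2(v)+\partial_s\M_2\,\Omega_1(v),\qquad
\lambda=v^{-1/2}.
$$
Since $v^{-1/2}$ is convex, it suffices to prove that $\phi',\phi''>0$ on $[0,1]$.
By (\ref{Om}), $\phi$ depends continuously on $(\e,q,s)$ in $C^2[0,1]$, up to $\e=0$.
By compactness, it is enough to treat a solution of (\ref{RS}) with $\e=0$.

Put $a=k/\sqrt s>0$ and $b=\sqrt{q/s}$, so that $X=a+bu$. Define
$$
D_0(t)=EA^2(t+bu),\qquad K_0(t)=EA'(t+bu).
$$
Differentiating $\M$ in $s$, we find $s^3\phi(\lambda)=c_2D_0(a\lambda)-c_1K_0(a\lambda)$,
where, with all functions evaluated at $X$,
$$
c_1=2b^2-\alpha E\{A^2+XAA'\},\qquad c_2=1-\alpha E\{A'+XA''/2\}.
$$
Write
\begin{equation}\label{split}
2b^2(c_2D_0-c_1K_0)=(2b^2c_2-c_1)\,D_0+c_1\,(D_0-2b^2K_0).
\end{equation}
By (\ref{haz}), $D_0',D_0''>0$. For $t\ge0$ we have $A(t+bu)>bu$. Integrating by parts
in $u$, with all functions now evaluated at $t+bu$, we get
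\begin{align*}
(D_0-2b^2K_0)'(t)&=2E\{A'\,(A-bu)\}>0,\\
(D_0-2b^2K_0)''(t)&=2E\{A''\,(A-bu)+A'^2\}>0.
\end{align*}

It remains to check the signs of the coefficients in (\ref{split}). By (\ref{RS}),
$b^2\ge\alpha EA^2(X)$. Hence $c_1\ge\alpha E\{A(A-XA')\}>0$. Next put
$$
B_1(t)=A+tA',\qquad B_2(t)=(A-t)B_1=A'\,\big(1+t(A-t)\big).
$$
Since $b^2EB_1'(X)=E\{(X-a)B_1(X)\}$,
$$
2b^2c_2-c_1=\alpha E\{B_2(X)+aB_1(X)\}.
$$
For $t\ge0$ both $B_1$ and $B_2$ are at least $A'(0)=2/\pi$. We show that both are at
least $-2/\pi$ for $t<0$.

For $-1\le t<0$ we have $|t|A\le A'\le2/\pi$. So $B_1\ge-|t|A'\ge-2/\pi$ and
$B_2\ge-t^2A'\ge-2/\pi$. For $t<-1$ we have $\mathrm H(t)>5/6$, and so
$$
A(t)\le\tfrac65(2\pi)^{-1/2}e^{-t^2/2},\qquad |t|A<0.3,\qquad |t|^3A<0.57.
$$
Therefore
$$
-B_2=A\,(A+|t|)(t^2+|t|A-1)\le A\,(A+|t|)(t^2-0.7)\le|t|^3A<2/\pi.
$$
The same bound holds for $-B_1=-B_2/(A+|t|)$, since $A+|t|>1$.

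As $\Prob\{X\ge0\}\ge1/2$, both $EB_1(X)$ and $EB_2(X)$ are nonnegative. Thus
$2b^2c_2-c_1\ge0$, and (\ref{split}) gives $\phi',\phi''>0$ on $[0,1]$.
\hfill$\square$

\end{document}
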